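\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Duality Gap of Discounted Partially Observable Restless Bandits with Many Plays and Stationary Initial Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the restless multi-armed bandit in which $N$ independent finite Markov chains evolve regardless of the player's actions and $M$ of them are played in each slot. A chain reveals its state and pays a nonnegative reward only when played. Whittle's relaxation bounds the optimal discounted reward from above, and we ask by what factor it can be too large when every chain starts from its stationary distribution. Once $M$ exceeds an absolute constant, the worst factor over all $N$, all state spaces and all discount factors is exactly $e/(e-1)$. For each fixed discount factor we find the limit of the worst factor as $M\to\infty$ in closed form, and it is larger than one. For every $M$ the factor is at most $4$. The proofs convert any single-arm policies that meet the relaxed constraint into a feasible policy, without indexability. For $M=1$ the worst factor is strictly larger than $e/(e-1)$, and no upper bound computable in polynomial time has a worst factor below $1/(1-e^{-2})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
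\end{abstract}

\section{Introduction}

Since the work of Thompson (1933), multi-armed bandits have been the standard model of a player who learns about an option only by using it. Each play both earns a reward and buys information. When only a few plays are allowed in each slot, information must also be bought in sequence, and a player who discounts the future pays for the wait. This paper measures that cost for a basic class of restless bandits.

\subsection{From Gittins Index to Whittle's Relaxation}

If one arm is played at a time and the others stay frozen, an index policy is optimal (Gittins 1979). Whittle (1988) introduced the restless multi-armed bandit (RMAB), where all arms move and $M$ are played. This problem is PSPACE-hard (Papadimitriou and Tsitsiklis 1999). Whittle proposed to require $M$ plays only on average. One Lagrangian multiplier, the subsidy, then separates the arms. The relaxed problem is the source of the Whittle index, and its value is the usual benchmark for heuristics. We call the ratio of this value to the true optimum the \emph{duality gap}.

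\subsection{Partial Observability and the Duality Gap}

In channel selection and monitoring, an arm is a Markov chain whose state is seen only when it is played. Liu and Zhao (2010) obtained the Whittle index for chains with $K=2$ states. Liu (2021) treated the discounted problem with general $K$, taking the stationary distribution as the belief about an arm that has never been observed. That paper builds tractable single-arm policies through relaxed indexability, and it leaves the analysis of the duality gap open. The gap decides how much such single-arm calculations can say about the original problem.

For fully observed finite arms under the time-average criterion, the gap tends to one as $M$ and $N$ grow in proportion (Weber and Weiss 1990). Discounting is different. The relaxed player may inspect about $M/(1-\beta)$ arms in the first slot, where $\beta$ is the discount factor, and may place still larger bursts of plays in later slots. It is not clear in advance that the gap is even bounded.

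\subsection{Main Results}

All our theorems assume nonnegative rewards and stationary initial beliefs, and they allow any finite state spaces. First, we prove that the worst-case gap is exactly $e/(e-1)$ for every $M$ above an absolute constant $M_0$ (Theorem~\ref{thm:exact}). Second, for each $\beta$ we find the limit of the worst-case gap as $M\to\infty$, with an error bound uniform in $\beta$, and we bound the gap by $4$ for every $M$ (Theorem~\ref{thm:beta}). Third, we show that some restriction on $M$ is needed, since the gap exceeds $e/(e-1)$ for $M=1$ (Theorem~\ref{thm:one}). Last, we show that for $M=1$ a constant gap remains for every efficiently computable bound, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). Our proof gives a very large $M_0$, and we do not determine the exact gap for $M<M_0$.

\subsection{Related Work}

The closest result is that of Guha, Munagala and Shi (2010). For positively correlated two-state arms, $M=1$ and time-average reward, they placed the gap between $e/(e-1)$ and $2$. The constant $e/(e-1)$ has another origin here: it comes from discounting and persists for arbitrarily large $M$. For $K>2$, Liu and Jia (2026) refined the approximate index of Liu (2021), and Meshram, Krishna and Kaza (2026) studied indexability with three states. Both are concerned with the index of a single arm. Ni\~no-Mora (2023) surveys the wider literature.

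For finite horizons or discounting, asymptotically optimal policies are usually derived from a tighter relaxation with one multiplier per slot (Brown and Smith 2020, Zhang and Frazier 2022, Ghosh et al.\ 2023). Their error bounds are additive and grow with the horizon. We compare with Whittle's own relaxation, by factors that stay bounded as $\beta\to1$.

We borrow several ideas. Hong et al.\ (2023) let real arms follow simulated ones, and Hong et al.\ (2024) resolve conflicts by a fixed order of the arms. Guha and Munagala (2007) and Farias and Madan (2011) start relaxed single-arm policies one after another when arms are rested. It is standard that a discounted occupation measure is the stationary law of a process restarted at geometric times. Lemma~\ref{lm:full} is a form of the classical rising-sun argument. The main new tools are the timetables of Lemma~\ref{lm:ramp} and Algorithm~\ref{alg:seq}, which spread a relaxed solution over time at the smallest possible worst-case loss.

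\section{RMAB Formulation and the Duality Gap}

\subsection{Beliefs and the Relaxed Constraint}

Arm $n\in\{1,\dots,N\}$ is a finite, irreducible and aperiodic Markov chain $S_n(t)$ with transition matrix $\bP^{(n)}$ and stationary distribution $\bar\omega_n$. The chains are independent, and $S_n(1)$ has law $\bar\omega_n$. In slot $t$ the player chooses a set $U(t)$ of arms, using past observations and private randomness. For each $n\in U(t)$ the player sees $S_n(t)$ and receives $B_{n,S_n(t)}\ge0$. If arm $n$ was last seen in state $i$ in slot $s$, its belief in slot $t$ is row $i$ of $(\bP^{(n)})^{t-s}$. If it was never seen, its belief is $\bar\omega_n$.

Fix $\beta\in(0,1)$ and $M<N$, and let $H=1/(1-\beta)$. The value of a policy is
\[
\E\sum_{t\ge1}\beta^{t-1}\sum_{n\in U(t)}B_{n,S_n(t)} .
\]
Let $V^*$ be its supremum subject to $|U(t)|=M$ for all $t$. Let $V^W$ be its supremum subject to Whittle's constraint
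\begin{equation}\label{eq:relax}
\E\sum_{t\ge1}\beta^{t-1}|U(t)|=MH .
\end{equation}
Extra plays can be added and their observations ignored. We may therefore replace ``$=$'' by ``$\le$'' in both constraints, and we do so.

Let $\rho(M,\beta)$ be the infimum of $V^*/V^W$ over all $N$ and all arms with $V^W>0$. The worst-case gap is $1/\rho(M,\beta)$.

\subsection{The Size of the Gap}

Let $G$ be geometric, with $\Pr(G=t)=g_t=(1-\beta)\beta^{t-1}$ for $t\ge1$. Define
\[
c(\beta)=\E\min\{1,G/H\}=1-\lfloor H\rfloor(1-\beta)\beta^{\lfloor H\rfloor}.
\]
For example, $c(0.5)=0.75$ and $c(0.9)\approx0.651$. As $\beta\to1$, $c(\beta)\to1-1/e$.

\begin{theorem}\label{thm:beta}
For all $M\ge1$ and $\beta\in(0,1)$,
\[
\max\Big\{\frac14,\ c(\beta)-\frac{2}{\sqrt M}\Big\}\ \le\ \rho(M,\beta)\ \le\ c(\beta)+\frac{1-\beta}{M}.
\]
The upper bound holds even for identical two-state arms.
\end{theorem}

Our main result removes the error term at the worst discount factor.

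\begin{theorem}\label{thm:exact}
There is an absolute constant $M_0$ such that, for every $M\ge M_0$,
\[
\inf_{0<\beta<1}\rho(M,\beta)=1-\frac1e .
\]
\end{theorem}

\noindent\textbf{Remark}
\begin{itemize}
\item The lower bounds are constructive and do not use optimality of the relaxed solution. From any policy that meets \eqref{eq:relax} we build a feasible policy with the stated fraction of its value. This applies, for instance, to the linearized threshold policies of Liu (2021), with thresholds chosen to meet \eqref{eq:relax}.
\item The example behind the upper bound has a fixed arm and $N=\lceil MH\rceil$. So the discounted relaxation need not become tight in the scaling of Weber and Weiss.
\item Stationarity cannot be dropped. Take $\lfloor M\beta^{-L}\rfloor$ arms that are known to pay $1$ in slot $L+1$ and nothing otherwise. Then $V^W\ge M-\beta^L$ and $V^*\le M\beta^L$. A small perturbation makes these chains irreducible and aperiodic.
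\end{itemize}

Section~\ref{sec:policies} develops the policies. All proofs are collected after the references.

\section{From Single-Arm Policies to Feasible Policies}\label{sec:policies}

\subsection{Plans}

\begin{definition}
A \emph{plan} is a policy for one arm, started from the stationary belief. Its time is called \emph{age} and its plays are called \emph{requests}. It requests at age $1$. After a request at age $a$ that finds state $i$, it draws the age of the next request, possibly $\infty$, from a law that depends only on $(a,i)$.
\end{definition}

For a plan of arm $n$, let $u_n(a)$ be the probability of a request at age $a$ and $b_n(a)$ the expected reward at age $a$. Put
\[
R_n=\sum_{a\ge1}\beta^{a-1}b_n(a),\qquad y_n=\sum_{a\ge2}\beta^{a-1}u_n(a).
\]

\begin{lemma}\label{lm:plans}
Let a policy meet the relaxed constraint and have value $V$. Then there are plans, a number $\eps\in[0,1]$, and numbers $p_n\in[0,1]$, at most one of them fractional, such that
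\[
\sum_np_nR_n\ge V,\qquad \sum_np_n=(1-\eps)MH,\qquad \sum_np_ny_n\le\eps MH .
\]
\end{lemma}

Thus $1-\eps$ is the share of the budget spent on first observations. We fix these plans for the rest of the section.

\subsection{Entering a Plan at Any Age}

Under a plan, consider the state at age $a$, the indicator of a request at age $a$, and the age of the next request. Let $\nu_a$ be their joint law. Its first marginal is the stationary distribution. We \emph{enter} the plan at age $a$ in slot $s$ by drawing the last two coordinates from $\nu_a$, conditionally on the first being $S_n(s)$. The plan then continues on the real chain. If $s$ and $a$ are independent of the chain, this copy has exactly the law of the plan from age $a$ onward. This is the key use of stationarity.

A \emph{timetable} is a random sequence of disjoint time intervals, called \emph{segments}, each with an entry age. It is independent of the chains. Its times are either absolute or counted from the first play of the arm. In each segment we enter a fresh copy of the plan. The arm makes an \emph{entry request} in the first slot of the segment. It makes a \emph{follow-up request} in each later slot of the segment in which the copy requests. Its \emph{credit} in slot $t$ is $B_{n,S_n(t)}$ if the copy requests in that slot, and $0$ otherwise.

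Given the timetable, a slot of age $a$ has expected credit $b_n(a)$. It has a follow-up request with probability at most $u_n(a)\mathbf 1\{a\ge2\}$. The credit is earned whenever the request is served in its own slot.

Requests are defined whether or not they are served, so they may depend on states that the player never sees. Let $Z_n(t)$ be the time of the first request of arm $n$ after slot $t$. Call a policy \emph{informed} if it knows the timetables and learns $(S_n(t),Z_n(t))$ whenever it plays arm $n$.

\begin{lemma}\label{lm:sim}
For every informed policy there is an ordinary randomized policy with the same joint law of plays and observed states.
\end{lemma}

If the age has the law of $G$ in every slot, the plan earns at a constant rate. Keeping this law takes entries at rate $1-\beta$, and bringing new arms into use also takes entries. The next lemma shows that the same entries can do both jobs. We pay the larger of the two rates instead of their sum.

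\begin{lemma}\label{lm:ramp}
Let $0=f_0\le f_1\le f_2\le\dots\le1$. There is a timetable under which, for all $t,a\ge1$, the arm has age $a$ in slot $t$ with probability $f_tg_a$, and a segment begins in slot $t$ with probability $\max\{f_t-f_{t-1},\,f_t/H\}$.
\end{lemma}

\subsection{A Priority Policy}

An arm is \emph{pending} in slot $t$ if it has a request after its last play and no later than $t$. An informed policy knows which arms are pending.

\begin{algo}[Priority policy]\label{alg:prio}
The input is the plans, the numbers $p_n$ and a sequence $(f_t)$.
\begin{enumerate}
\item Independently for each arm, keep it with probability $p_n$, draw a timetable from Lemma~\ref{lm:ramp}, and draw a uniform rank in $[0,1]$.
\item In each slot, play the $M$ pending arms of lowest rank, or all pending arms if there are fewer.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lm:full}
Consider an initially empty queue of arms. In slot $t$, $X_t$ arms make a request and join the queue if they are not in it. Then $m$ arms are served and leave, or all of them if there are fewer. Let $\F$ be the set of \emph{full} slots, in which $m$ arms are served. For all $T$ and $0\le\theta<m$,
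\[
(m-\theta)\,|\F\cap[1,T]|\le\sum_{t\le T}(X_t-\theta)^+ .
\]
\end{lemma}

\begin{lemma}\label{lm:prio}
Let $s_t=\min\{1,t/H\}$ and $d(\beta)=\sum_tg_ts_t(1-s_t)$. With $f_t=s_t+\eps s_t(1-s_t)$, Algorithm~\ref{alg:prio} earns at least
\[
\Big(c(\beta)+\eps\,d(\beta)-\frac2{\sqrt M}\Big)V .
\]
With $f_t=1$ for all $t\ge1$, it earns at least $V/4$.
\end{lemma}

\subsection{Removing the Error Term}

For large $M$, Lemma~\ref{lm:prio} gives $1-1/e$ unless $H$ is large and $\eps$ is small. In that case follow-up requests are rare, although they may carry all the reward. We then use a second policy, in which entry requests never collide.

Discard the arms with $p_n=0$. If some $p_n$ is fractional, keep that arm and let its plan stop after the first request with probability $1-p_n$. The $N'$ remaining plans satisfy
\begin{equation}\label{eq:integral}
\sum_nR_n\ge V,\qquad \sum_ny_n\le\eps MH,\qquad (1-\eps)MH\le N'\le(1-\eps)MH+1 .
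\end{equation}

\begin{algo}[Sequential policy]\label{alg:seq}
Let $m=\lfloor M/20\rfloor$ and $v=\lceil N'/(M-m)\rceil$. Put the arms in uniformly random order. Measure the time of an arm by the \emph{offset} from its first play. In an odd position, its segments begin at offsets $0,v,3v,5v,\dots$. In an even position, they begin at offsets $0,2v,4v,\dots$. Each segment lasts until the next begins. Independently, a segment of length $\ell$ has entry age $1+k\ell$ with probability $(1-\beta^\ell)\beta^{k\ell}$, $k\ge0$. In each slot:
\begin{enumerate}
\item Play every arm that begins its second or a later segment.
\item Add the arms with a follow-up request to a queue. Play and remove the $m$ queued arms with the earliest positions, or all of them if there are fewer.
\item Use the remaining plays to start new arms, in order of position.
\end{enumerate}
\end{algo}

An arm leaves the queue only in step 2. The policy is informed, because it knows the next request of every started arm outside the queue.

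\begin{lemma}\label{lm:seq}
There are absolute constants $\eps_0>0$ and $H_0$ with the following property. If $M\ge40$, $\eps\le\eps_0$ and $H\ge H_0$, then Algorithm~\ref{alg:seq} plays at most $M$ arms per slot and earns at least $(1-1/e)V$.
\end{lemma}

The proof shows that the policy gains a term of order $\eps$ from starting the arms earlier, and loses only $O(\eps^2)$ from collisions.

\section{The Case of $M=1$}

With a single play, the wait for information and the collisions between arms reinforce each other.

\begin{theorem}\label{thm:one}
$\inf_\beta\rho(1,\beta)\le1-1/e-10^{-3}$.
\end{theorem}

A tighter relaxation cannot close the gap in this case if it is to remain tractable. Below, the matrices, the rewards and $\beta$ are given as rational numbers, and the number of states is part of the input.

\begin{theorem}\label{thm:hard}
Let $M=1$ and $\alpha>1-e^{-2}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm computes, for every instance, a number $\hat V$ with $\alpha\hat V\le V^*\le\hat V$. This holds with stationary initial beliefs, strictly positive transition matrices, rewards in $\{0,1\}$ and polynomially bounded $H$.
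\end{theorem}

\section{Conclusion and Future Work}

From stationary beliefs and with sufficiently many plays, Whittle's relaxation overestimates the discounted optimum by at most $e/(e-1)$, and this constant is sharp. Two-state arms already approach it. So the added complexity of $K>2$ does not enlarge the worst-case gap in this regime. The smallest valid $M_0$ is open, and we know only that it is at least $2$. The exact gap for $M=1$ is also open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Brown DB, Smith JE (2020) Index policies and performance bounds for dynamic selection problems. \emph{Management Sci.} 66.

Farias VF, Madan R (2011) The irrevocable multiarmed bandit problem. \emph{Oper. Res.} 59.

Feige U (1998) A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.

Feige U, Lov\'asz L, Tetali P (2004) Approximating min sum set cover. \emph{Algorithmica} 40.

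Ghosh A, Nagaraj D, Jain M, Tambe M (2023) Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. \emph{Proc. AAMAS}.

Gittins JC (1979) Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. B} 41.

Guha S, Munagala K (2007) Approximation algorithms for budgeted learning problems. \emph{Proc. STOC}.

Guha S, Munagala K, Shi P (2010) Approximation algorithms for restless bandit problems. \emph{J. ACM} 58.

Hong Y, Xie Q, Chen Y, Wang W (2023) Restless bandits with average reward: Breaking the uniform global attractor assumption. \emph{Proc. NeurIPS}.

Hong Y, Xie Q, Chen Y, Wang W (2024) Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. Preprint.

Liu K (2021) Relaxed indexability and index policy for partially observable restless bandits. arXiv:2107.11939.

Liu K, Jia Q (2026) From relaxed indexability to exact indexability: A $t$-step approach for partially observable restless bandits. arXiv:2608.24167.

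Liu K, Zhao Q (2010) Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. \emph{IEEE Trans. Inform. Theory} 56.

Meshram R, Krishna A, Kaza KR (2026) Whittle index policy for three state collapsing bandits. arXiv:2610.36733.

Ni\~no-Mora J (2023) Markovian restless bandits and index policies: A review. \emph{Mathematics} 11, 1639.

Papadimitriou CH, Tsitsiklis JN (1999) The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24.

Thompson WR (1933) On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25.

Weber RR, Weiss G (1990) On an index policy for restless bandits. \emph{J. Appl. Probab.} 27.

Whittle P (1988) Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.} 25A.

Zhang X, Frazier PI (2022) Near-optimality for infinite-horizon restless bandits with many arms. Preprint.
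\par}

\clearpage
\begin{center}\Large\bf Proofs of Lemmas and Theorems\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}

\section{Proof of Lemma~\ref{lm:plans}}

The plays of arm $n$ can be produced by a single-arm policy that simulates the other arms privately. Its first play occurs at a time $t_0\le\infty$ that is independent of the arm. Given $t_0$, shift the policy so that this play is in slot $1$, and run it only with probability $\beta^{t_0-1}$. By stationarity, the expected discounted reward and number of plays are unchanged. So with probability $p_n=\E\beta^{t_0-1}$ we run a policy that plays in slot $1$, and otherwise we never play.

For that policy, let $z(t,j)$ be the probability of playing in slot $t$ and seeing $j$. Let $x(s,i,t)$ be the probability of playing in slot $s$, seeing $i$, and playing next in slot $t\le\infty$. The belief update gives $z(1,\cdot)=\bar\omega_n$ and
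\[
z(t,j)=\sum_{s<t}\sum_ix(s,i,t)\,\big[(\bP^{(n)})^{t-s}\big]_{ij},\qquad t\ge2 .
\]
By induction, the plan that draws its next request from $x(s,i,\cdot)/z(s,i)$ has the same $z$. Hence $\sum p_nR_n=V$ and $\sum p_n(1+y_n)\le MH$.

Keep the plans and maximize $\sum p_nR_n$ over $p\in[0,1]^N$ under this one constraint. An extreme maximizer has at most one fractional coordinate. Set $\eps=1-\sum p_n/(MH)$. \qed

\section{Proof of Lemma~\ref{lm:sim}}

Fix the timetables. If $Z_n(t-1)>t$, then $Z_n(t)=Z_n(t-1)$. If $Z_n(t-1)=t$, then $Z_n(t)$ is drawn from a law that depends only on $t$ and $S_n(t)$. So the pairs $(S_n,Z_n)$ are independent Markov chains, and $S_n$ moves by $\bP^{(n)}$ whatever $Z_n$ is. If a timetable is counted from the first play, its pair is started at that play.

Given the informed history before slot $t$, the pairs are independent. The law $\mu_n$ of pair $n$ is found by running its chain from the last revealed pair, or from the beginning if there is none. The first marginal of $\mu_n$ is the ordinary belief about arm $n$.

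The ordinary policy keeps a record in the form of an informed history and chooses arms as the informed policy would. On seeing $S_n(t)$, it draws a second coordinate from $\mu_n$ conditioned on this state, and records the pair. The drawn coordinates depend only on observations and private randomness. So, given the record, the true states are independent and have their ordinary beliefs as laws. The recorded pairs are therefore independent with laws $\mu_n$. By induction on $t$, the record has the law of the informed history. \qed

\section{Proof of Lemma~\ref{lm:ramp}}

We build the timetable slot by slot. Let $C_t=\min\{f_{t-1},\beta f_t\}$. If the arm is in a segment in slot $t-1$, continue the segment with probability $C_t/f_{t-1}$, whatever its age. This gives age $a\ge2$ in slot $t$ the probability
\[
C_tg_{a-1}=(C_t/\beta)g_a\le f_tg_a ,
\]
and gives age $1$ probability zero. The deficits from the targets $f_tg_a$ are nonnegative and sum to $f_t-C_t$. With probability $1-C_t\ge f_t-C_t$ no segment is continued, so we can fill all deficits by beginning a new segment. Finally, $f_t-C_t=\max\{f_t-f_{t-1},f_t/H\}$. \qed

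\section{Proof of Lemma~\ref{lm:full}}

Let $I$ be a maximal interval of $\F\cap[1,T]$. The queue is empty when $I$ begins, since the preceding slot, if any, is not full. So the $m|I|$ services in $I$ answer distinct requests made in $I$. Hence $(m-\theta)|I|\le\sum_{t\in I}(X_t-\theta)$. Sum over $I$. \qed

\section{Proof of Lemma~\ref{lm:prio}}

\emph{Step 1: the reward of one arm.} Fix arm $n$ and its rank $z$. The arms of lower rank form a queue as in Lemma~\ref{lm:full} with $m=M$, and this queue is independent of arm $n$. Let $X_t$ and $\F$ refer to it. A request of arm $n$ in a slot $t\notin\F$ is served at once. By Lemma~\ref{lm:ramp}, the expected credit of arm $n$ in slot $t$ is $p_nf_t\sum_ag_ab_n(a)=p_nf_tR_n/H$. So the arm earns at least
\begin{equation}\label{eq:onearm}
p_nR_n\sum_tg_tf_t\Pr(t\notin\F)\ \ge\ p_nR_n\Big(\sum_tg_tf_t-\sum_tg_t\Pr(t\in\F)\Big)^+ .
\end{equation}
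By Lemmas~\ref{lm:plans} and~\ref{lm:ramp}, $\E X_t\le zM\lambda_t$, where
\[
\lambda_t=(1-\eps)\max\{H(f_t-f_{t-1}),\,f_t\}+\eps f_t .
\]

\emph{Step 2: the first sequence has $\lambda_t\le1$.} The sequence is nondecreasing and lies in $[0,1]$. The claim is clear when the maximum is at most $1$. This covers $t>H$, where $f_t-f_{t-1}\le1-s_{t-1}\le1/H$. For $t\le H$, put $s=t/H$ and $w=s-1/H\ge0$. Then $H(f_t-f_{t-1})=1+\eps(1-s-w)$, and
\[
(1-\eps)H(f_t-f_{t-1})+\eps f_t=1-\eps(1-\eps)w-\eps^2(1-s)^2\le1 .
\]

\emph{Step 3: full slots.} The variable $X_t$ is a sum of independent indicators, with mean at most $zM$ and variance at most $M$. Let $h=(1-z)M/2$ and $\theta=M-h$. Since $(x-h)^+\le x^2/(4h)$, we have $\E(X_t-\theta)^+\le M/(4h)$. Lemma~\ref{lm:full} gives $\E|\F\cap[1,T]|\le T/(M(1-z)^2)$ for all $T$. The weights $g_t$ decrease, so summation by parts gives
\[
\sum_tg_t\Pr(t\in\F)\le\min\Big\{1,\frac1{M(1-z)^2}\Big\}.
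\]
The integral of the right side over $z\in[0,1]$ is at most $2/\sqrt M$. Also $\sum g_tf_t=c(\beta)+\eps d(\beta)$. Integrating \eqref{eq:onearm} over $z$ and summing over $n$ proves the first bound.

\emph{Step 4: the constant sequence.} Now $\lambda_1\le H$ and $\lambda_t=1$ for $t\ge2$, so $\sum g_t\lambda_t\le2$. Lemma~\ref{lm:full} with $\theta=0$ and summation by parts give $\sum g_t\Pr(t\in\F)\le2z$. The second bound follows from $\int_0^1(1-2z)^+dz=1/4$. \qed

\section{Proof of Lemma~\ref{lm:seq}}

The constants in $O(\cdot)$ are absolute. A term $o(1)$ tends to zero as $H\to\infty$ and $\eps\to0$, uniformly in $M\ge40$ and in the arms. By \eqref{eq:integral},
\[
N'=(1+o(1))MH,\qquad 1-o(1)\le v/H\le20/19+o(1),\qquad m\ge\max\{2,M/40\}.
\]
For a segment of length $\ell$ with entry age $A$, and any $h\ge0$, the law of $A$ gives
\begin{equation}\label{eq:block}
\E\sum_{r=0}^{\ell-1}\beta^rh(A+r)=(1-\beta^\ell)\sum_{a\ge1}\beta^{a-1}h(a).
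\end{equation}

\emph{Step 1: feasibility.} No second segment begins in slots $1,\dots,v$. Each of these slots therefore starts at least $M-m$ arms until none is left, and all arms start by slot $v$. Every later slot is $\tau+jv$ for a unique $\tau\in[1,v]$ and $j\ge1$. The arms that begin a segment in it started in slot $\tau$, and their positions have the parity of $j$. Arms that start together occupy at most $M$ consecutive positions. So the slot has at most $\lceil M/2\rceil+m\le M$ plays.

\emph{Step 2: inserting an arm.} The behavior of positions $1,\dots,k-1$ and the starting slot $\tau_k$ of position $k$ do not depend on the arms in positions $k,k+1,\dots$. Fix arm $n$. Run the algorithm, with the same $m$ and $v$, on the other arms in random order, followed by a dummy arm without follow-up requests. Call this the \emph{reduced system}. Let $\F$ be the set of full slots of its queue.

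Now insert arm $n$ at an independent uniform position $\kappa$. It starts in the slot $\tau_\kappa$ of the reduced system, which is independent of its own chain. Each of its requests in a slot outside $\F$ is served at once. At most $M$ positions start in any slot, so
\begin{equation}\label{eq:spread}
\Pr(\tau_\kappa=t\mid\text{reduced system})=O(1/H)\quad\text{for every }t .
\end{equation}
The same construction applies after one or two further arms are removed.

\emph{Step 3: full slots are rare.} Let $X_t$ count the follow-up requests in slot $t$ of the reduced system. Any $v$ consecutive offsets meet at most two segments. By \eqref{eq:block}, the expected number of follow-up requests of arm $i$ at these offsets is at most $2\beta^{-2v}y_i=O(y_i)$, for either parity. By \eqref{eq:spread}, arm $i$ therefore has a follow-up request in slot $t$ with probability $O(y_i/H)$, even conditionally on the system into which it is inserted.

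If arm $i$ is inserted after arm $i'$, it does not affect $i'$. So the probability that both have a follow-up request in slot $t$, with $i$ after $i'$, is $O(y_iy_{i'}/H^2)$. Summing over ordered pairs gives $\E X_t(X_t-1)=O(\eps^2M^2)$.

For $\theta=m/2\ge1$ and integers $x\ge0$, we have $(x-\theta)^+\le x(x-1)/\theta$. Lemma~\ref{lm:full} now yields
\begin{equation}\label{eq:rare}
\E|\F\cap[1,T]|=O(\eps^2T)\quad\text{for all }T .
\end{equation}

\emph{Step 4: the loss from full slots.} For a given parity, let $q(r)$ be the expected credit of arm $n$ at offset $r$. Let $0=r_0<r_1<\cdots$ be the offsets at which its segments begin. By \eqref{eq:block},
\[
\sum_{r_j\le r<r_{j+1}}\beta^rq(r)=(\beta^{r_j}-\beta^{r_{j+1}})R_n .
\]
Since $jv\le r_j\le2jv$, we get $\sum_r\beta^rq(r)=R_n$ and $\sum_r\beta^rq(r)(r+v)=O(HR_n)$. By \eqref{eq:spread} and \eqref{eq:rare}, $\Pr(\tau_\kappa+r\in\F)=O(\eps^2(r+v)/H)$. Adding the possible losses for the two parities, we find that arm $n$ earns at least
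\begin{equation}\label{eq:earn}
\big(\E\beta^{\tau_\kappa-1}-O(\eps^2)\big)R_n .
\end{equation}

\emph{Step 5: the starting times.} In the reduced system, let $Y_t$ be the number of queued arms played in slot $t$, and let $\sigma_t$ be the number of positions started. Let $\sigma_t^0$ be the number that would start if all $Y_t$ were zero. Put $x=N'/M$ and $T_0=\lceil x\rceil\le v$. Both sequences sum to $N'$ and vanish after slot $v$. Moreover $\sigma_t\ge\sigma^0_t-Y_t$, and $\sigma^0_t=0$ for $t>T_0$. Weighting by $\beta^{t-1}-\beta^v\ge0$ gives
\begin{equation}\label{eq:start}
\E\beta^{\tau_\kappa-1}=\frac1{N'}\E\sum_t\beta^{t-1}\sigma_t\ \ge\ \frac1{N'}\sum_t\beta^{t-1}\sigma^0_t-\frac1{N'}\sum_{t\le T_0}(\beta^{t-1}-\beta^v)\,\E Y_t .
\end{equation}

The first term on the right is $\E\min\{x,G\}/x$. As a function of $x$, $\E\min\{x,G\}$ interpolates $H(1-\beta^x)$ linearly between integers, so the two differ by $O(1/H)$. Put $\xi=x/H=1+o(1)$ and $\psi(\xi)=(1-e^{-\xi})/\xi$. Since $\beta^x\le e^{-\xi(1+1/(2H))}$, the first term is at least
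\[
\psi(\xi)+\Big(\frac1{2e}-o(1)\Big)\frac1H .
\]
The function $\psi$ is convex, with $\psi(1)=1-1/e$ and $\psi'(1)=-(1-2/e)$. Also $1-\xi\ge\eps-1/(MH)$. So for large $H$ and small $\eps$, the first term is at least
\begin{equation}\label{eq:gain}
1-1/e+(1-2/e)\eps\ \ge\ 1-1/e+0.26\,\eps .
\end{equation}

For the second term, let $t\le T_0\le H+2$. Only first segments matter up to slot $t$. Position $j$ starts no earlier than slot $\lceil j/M\rceil$. So a follow-up request at offset $r$ can occur by slot $t$ only in the first $M(t-r)^+$ positions. Since $(t-r)^+\le te^{-r/t}$, the number of these positions of each parity is at most
\[
\lceil M/2\rceil(t-r)^+\le\big(\tfrac{41}{80}+o(1)\big)Mt\beta^r .
\]
Each position except the dummy holds a uniformly random arm. By \eqref{eq:integral} and \eqref{eq:block}, the expected discounted number of follow-up requests in its first segment is at most $(1-\beta^\ell)(1+o(1))\eps$. Here $\ell=v$ or $\ell=2v$, according to parity. Therefore
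\[
\sum_{s\le t}\E Y_s\le\Big(\tfrac{41}{80}\big(2-e^{-20/19}-e^{-40/19}\big)+o(1)\Big)\eps Mt\le(0.79+o(1))\,\eps Mt .
\]
The weights $\beta^{t-1}-\beta^v$ are nonnegative and decreasing. Their sum over $t\le T_0$ is at most $(1-e^{-1}-e^{-20/19}+o(1))H\le(0.29+o(1))H$. By summation by parts, the second term in \eqref{eq:start} is at most $(0.23+o(1))\eps$.

With \eqref{eq:earn} and \eqref{eq:gain}, arm $n$ earns at least
\[
\big(1-1/e+(0.03-o(1))\eps-O(\eps^2)\big)R_n .
\]
This is at least $(1-1/e)R_n$ when $H$ is large and $\eps$ is small. Sum over $n$. \qed

\section{Proof of Theorem~\ref{thm:beta}}

The lower bounds follow from Lemmas~\ref{lm:plans}, \ref{lm:sim} and~\ref{lm:prio}, by letting $V$ approach $V^W$.

For the upper bound, take $N=\lceil MH\rceil$ identical arms with rewards $(0,1)$ and $\bar\omega=(1-p,p)$. In each slot the state is redrawn from $\bar\omega$ with probability $\gamma$ and is kept otherwise.

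Under a feasible policy, let $\tau_n$ be the time of the first play of arm $n$. It is independent of that arm's chain, so the arm earns at most $pH\,\E\beta^{\tau_n-1}$. At most $M$ of the $\tau_n$ fall in any slot. Hence
\[
V^*\le pH\cdot M\,\E\min\{N/M,G\}\le pH\big(MHc(\beta)+1\big).
\]

In the relaxed problem, play each arm in slot $1$ with probability $MH/(N(1+pH))$. If it pays, play it forever. This meets the constraint and gives
\[
V^W\ge\frac{MH}{1+pH}\cdot\frac{p}{1-\beta(1-\gamma)} .
\]
Letting $p,\gamma\to0$ gives $\rho(M,\beta)\le c(\beta)+1/(MH)$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

Letting $\beta\to1$ in Theorem~\ref{thm:beta} shows that the infimum is at most $1-1/e$ for every $M$.

For the converse, take $\eps_0$ and $H_0$ from Lemma~\ref{lm:seq}. As $\beta\to1$,
\[
d(\beta)\to\int_0^1e^{-s}s(1-s)\,ds=3/e-1>0.1 .
\]
Enlarge $H_0$ so that $d(\beta)\ge0.1$ whenever $H\ge H_0$. For each integer $j\ge1$ and all $\beta$,
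\[
j(1-\beta)\beta^j\le\Big(\frac j{j+1}\Big)^{j+1}<\frac1e .
\]
So there is $\eta>0$ with $c(\beta)\ge1-1/e+\eta$ whenever $H<H_0$, and $c(\beta)>1-1/e$ for all $\beta$. Choose $M_0\ge40$ with $2/\sqrt{M_0}\le\min\{\eta,\eps_0/10\}$.

Let $M\ge M_0$, and apply Lemma~\ref{lm:plans} to a relaxed policy of value $V$. If $H<H_0$ or $\eps>\eps_0$, Lemma~\ref{lm:prio} gives an informed policy of value at least $(1-1/e)V$. Otherwise Lemma~\ref{lm:seq} gives one. By Lemma~\ref{lm:sim}, $V^*\ge(1-1/e)V^W$. \qed

\section{Proof of Theorem~\ref{thm:one}}

Let $H$ be a large multiple of $100$ and let $N=H/2$. Each arm rotates deterministically through $H$ states from a uniform initial state. One state pays $1$ and the others pay $0$. Redrawing the state with a sufficiently small probability in each slot makes the chains aperiodic. It changes the value of every policy by less than $1$ and does not change the cost of the relaxed policy below. So we analyze the rotation.

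In the relaxed problem, play every arm in slot $1$ and afterwards in its predicted paying slots. The expected discounted number of plays is at most $2N=H$. Thus $V^W\ge H/2$.

For a feasible policy, number the arms in the order of their first plays. We may generate their initial states, in this order, as an independent uniform sequence. Let $I_t$ indicate that one of the first $\min\{t,N\}$ arms pays in slot $t$. The reward in slot $t$ is at most $I_t$, and
\[
\frac1H\sum_t\beta^{t-1}\E I_t\to\int_0^\infty e^{-s}\big(1-e^{-\min\{s,1/2\}}\big)ds=\frac{1-1/e}2 .
\]

We show that every policy falls short of this bound. Let $J_1=\sum_{t\le H/4}I_t$. Let $J_2$ count the slots $t\in(H/4,H/2]$ in which $I_t=1$ but none of the first $t-H/100$ arms pays. For large $H$,
\[
\frac{\E J_1}H=\int_0^{1/4}(1-e^{-s})\,ds+o(1)>0.028,\qquad
\frac{\E J_2}H\ge\frac{e^{-1/2}(1-e^{-1/100})}4-o(1)>0.0014 .
\]
Changing one initial state changes each count by at most $2$. By McDiarmid's inequality, $J_1\ge H/40$ and $J_2\ge H/1000$ with probability $1-o(1)$.

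Call a play \emph{repeated} if it is not the first play of its arm. If at least $H/100$ of the first $H/4$ plays are repeated, the policy earns nothing in the $J_2$ slots counted above. Otherwise, repeated plays earn less than $H/100$ in the first $H/4$ slots. All first plays together earn at most $N/H=1/2$ in expectation.

So the expected shortfall from $\sum_{t\le H/2}I_t$ is at least $(1-o(1))H/1000$. In these slots $\beta^{t-1}\ge0.6$. Therefore $V^*/V^W\le1-1/e-0.0012+o(1)$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

We use the hardness of covering due to Feige (1998), in the form given by Feige, Lov\'asz and Tetali (2004). The input is a family $\mathcal E$ of subsets of a finite set $\mathcal U$, each containing a fraction $1/k$ of $\mathcal U$. For every $\eta>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \emph{Yes:} some $k$ of the sets partition $\mathcal U$.
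\item[] \emph{No:} for every $j\le2k$, any $j$ of the sets cover at most a fraction $1-(1-1/k)^j+\eta/2$ of $\mathcal U$.
\end{itemize}
Instances with bounded $k$ can be solved by enumeration. So we may assume that $k$ exceeds any given constant, and write the second bound as $1-e^{-j/k}+\eta$.

Fix a small $\delta\le1/2$ with $1/\delta$ an integer. Take $\eta=e^{-2}(1-e^{-\delta^2})$ and $k\ge\delta^{-2}$. In a no instance, any $yk\le2k$ sets leave uncovered a fraction at least
\begin{equation}\label{eq:uncovered}
\max\{1-y,\ e^{-y}-\eta\}\ge e^{-(1+\delta)y}.
\end{equation}
The first expression gives this for $y\le\delta$, and the second for $y\ge\delta$.

\emph{Step 1: a random word.} Let $T\ge k/\delta$ be a multiple of $1/\delta$. Draw letters $\chi(1),\dots,\chi(T)$ independently and uniformly from $\mathcal U$. A set $E\in\mathcal E$ and a shift $s$ define the \emph{pattern} $\{s+j:\chi(j)\in E\}$, whose \emph{span} is $(s,s+T]$.

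Consider a no instance, an interval $I$ of $\delta T$ slots, and $yk\le2k$ patterns whose spans meet $I$. At a given slot, patterns with different shifts read different letters. By \eqref{eq:uncovered}, the slot is uncovered with probability at least $e^{-(1+\delta)y}\ge e^{-y}-\delta$. One letter affects at most $2k$ slots. By McDiarmid's inequality, the covered fraction of $I$ exceeds its mean by more than $\delta$ with probability at most $\exp(-\delta^4T/(2k^2))$.

Up to translation there are at most $(2T|\mathcal E|+1)^{2k}$ choices of the interval and the patterns. So for a polynomially large $T$, with probability at least $0.9$, every choice covers at most a fraction
\begin{equation}\label{eq:cover}
1-e^{-y}+2\delta\le1-2/e+y/e+2\delta
\end{equation}
of $I$. The bound on the right holds trivially for $y>2$.

\emph{Step 2: the arms.} Put $L=\lceil(1+\delta)T/e\rceil+k$, $p=k/L$ and $D=L+T$. For each $E\in\mathcal E$, create $4DL/\delta$ arms. The state of an arm is a phase in $\{1,\dots,D\}$ and a bit. The phase advances cyclically. On each return to phase $1$, the bit is redrawn and is on with probability $p$. We call one cycle of an arm a \emph{run}. The arm pays $1$ in phase $L+j$ if its bit is on and $\chi(j)\in E$. It pays $0$ otherwise.

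Let $Q$ be the least multiple of $T$ with $Q\ge(N+D)/\delta$, and cut time into frames of $Q$ slots. In each slot, let each arm also redraw its whole state from the stationary distribution with probability $\delta/(NQ)$. This makes the matrices strictly positive. A frame contains such a redraw with probability at most $\delta$. Within a frame we may therefore ignore redraws, with an error of at most $\delta Q$ in expected reward. Set $\beta=1-\delta/Q$, so that the discount weight falls by a fraction at most $\delta$ within a frame.

\emph{Step 3: a yes instance.} At the start of each frame, play every arm once to learn its phase. By Chebyshev's inequality, with probability at least $1-\delta$, each set of the partition has at least $L$ arms in phase $1$ in the next slot. Use only these arms, which are synchronized.

Order the $k$ sets by decreasing size of their patterns. In the first $L$ slots of each cycle, try fresh arms of the current set until one is on, and then pass to the next set. The number of sets found has the law of $\min\{k,\mathrm{Bin}(L,p)\}$, with mean at least $k-\sqrt k\ge(1-\delta)k$. The $k$ patterns partition the next $T$ slots, so the cycle earns at least $(1-\delta)T$ in expectation. Every frame thus earns at least $T/D-O(\delta)=1/(1+1/e)-O(\delta)$ per slot.

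\emph{Step 4: a no instance.} Assume \eqref{eq:cover}, and fix a policy and a frame. Runs in progress in the first slot of the frame contribute at most $D\le\delta Q$. Among later runs, suppose that $F$ are played in the frame, that $J$ of these are on, and that they earn $W$ in the frame.

The bit of a run is independent of everything seen before its first play, so $\E J=p\,\E F$. The first play of a run that is off earns nothing. Hence
\[
\E W\le Q-(1/p-1)\,\E J .
\]
Also, $W$ is at most the number of slots covered by the patterns of the $J$ runs. Cut the frame into intervals of $\delta T$ slots. A span meets at most $1/\delta+1$ of them, so \eqref{eq:cover} gives
\[
W\le(1-2/e+2\delta)Q+\frac{(1+\delta)T}{ek}J\le(1-2/e+2\delta)Q+(1/p-1)J .
\]
Adding the two bounds shows that every frame earns at most $1-1/e+O(\delta)$ per slot in expectation.

It follows that $V^*/H\ge1/(1+1/e)-O(\delta)$ in a yes instance. In a no instance, $V^*/H\le1-1/e+O(\delta)$ with probability at least $0.9$ over $\chi$. The ratio of these bounds is $1-e^{-2}+O(\delta)$, which is below $\alpha$ for small $\delta$. The construction has polynomial size, so computing $\hat V$ would place an NP-hard problem in BPP. \qed

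\end{document}
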